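\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\tilde{O}}

\begin{document}
\title{Nearly tight quantum query trade-offs for maximum witnesses of Boolean matrix products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Kowaluk and Lingas showed that a quantum algorithm can report the maximum witness of a requested entry of the product of two Boolean $n\times n$ matrices in $\tO(\sqrt n)$ time, and faster after a preprocessing. We determine how far such trade-offs can be improved in terms of quantum queries to the entries of the input matrices. Suppose that the preprocessing makes $P$ queries and that any requested entry is then to be handled with $T\le\sqrt n/28$ further queries. We show that the least possible $P$ is $n^{2\pm o(1)}/\sqrt T$. In particular, $o(n^{7/4})$ preprocessing queries do not improve on plain quantum search by more than a constant factor, while $n^{7/4+\epsilon}$ queries improve on it polynomially. The lower bound is unconditional, allows unlimited quantum memory, and holds even if only the value of the entry is required. Hence, it also covers witnesses of bounded rank. The upper bound finds exact maximum witnesses for worst-case matrices and requests. It counts queries only; the running time of the preprocessing is merely polynomial. As a consequence, $r\le n^2$ requests that must be answered one at a time cost $\Theta(r\sqrt n)$ queries in total for $r\le n^{5/4}$, and $n^{4/3\pm o(1)}r^{1/3}$ queries for larger $r$.
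\end{abstract}

\section{Introduction}

Let $C$ be the Boolean product of Boolean $n\times n$ matrices $A$ and $B$. An index $k$ with $A[i,k]=B[k,j]=1$ is a \emph{witness} for the entry $C[i,j]$, and the greatest such index is its \emph{maximum witness}. The problem of computing maximum witnesses (MW) was introduced by Czumaj, Kowaluk and Lingas \cite{CKL} as a tool for finding lowest common ancestors (LCA) in directed acyclic graphs. It also underlies algorithms for bottleneck paths \cite{SYZ} and heaviest triangles \cite{VWY} in vertex-weighted graphs. The classical time bound $O(n^{2.575})$ of \cite{CKL} has recently been brought below $n^{2.5}$ \cite{ANV}.

Kowaluk and Lingas \cite{KL} studied quantum algorithms for MW. Their method first confines the maximum witness of each entry to $\ell$ candidates and then finds it by quantum search in $\tO(\sqrt\ell)$ time. This gives an $O(n^{2.434})$-time algorithm for all entries. It also gives a family of trade-offs between the cost of preprocessing and the cost of a single request \cite[Theorem 4]{KL}. Without preprocessing, a request costs $\tO(\sqrt n)$. All their other trade-offs begin by reading the whole input. They also gave faster classical algorithms that report a witness of bounded rank in place of the maximum one.

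Little is known about the limits of these results. The superquadratic lower bounds for MW in \cite{CVX,Fis} rest on hypotheses about all-pairs shortest paths, and the standard such hypothesis has been refuted \cite{AV}. For the related problem of online set disjointness on sets of total size $M$, consider quantum preprocessing cost $M^p$, where $1/2\le p<1$, and request cost $M^q$. Huang, Ko and Wang \cite{HKW} proved $p+2q\ge1$ under the quantum 3SUM conjecture, and Senge \cite{Sen} announced an unconditional bound $p+q\ge 1$. These bounds concern sets given as lists, so they are not directly comparable with ours. For matrices, the analogous product bound is $PT=\Omega(n^2)$, where $P$ and $T$ count the queries of the preprocessing and of a request. In the classical cell probe model, trade-offs between redundancy and probes are known for Boolean matrix-vector products \cite{CKLa,LW}.

In this paper, we show that the true trade-off for quantum queries to the matrix entries is $P^2T=n^{4\pm o(1)}$. More precisely, for integers $1\le T\le\sqrt n/28$, the least possible $P$ satisfies
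\[
\frac{n^2}{\sqrt T\cdot 2^{O(\sqrt{\log (n/T^2)})}}\ \le\ P\ \le\ \tO\!\left(\frac{n^2}{\sqrt T}\right).
\]
Thus, the trade-off has a jump. A sufficiently large constant times $\sqrt n$ queries per request need no preprocessing at all, but $\sqrt n/28$ queries per request need a preprocessing with $\Omega(n^{7/4})$ queries. We are not aware of an earlier bound of this strength on either side.

In the first part of the paper, we prove the upper bound. With $\tO(n^2/\sqrt T)$ queries, we confine the maximum witnesses of all $n^2$ entries simultaneously to lists of $O(T^2)$ candidates. Like Jeffery, Kothari and Magniez \cite{JKM}, we treat each inner index as an instance of graph collision \cite{MSS}. The complexity of that problem is open \cite{CGK}, but we only need to solve its instances partially. The basic step is to find a marked vertex of high degree and discard its neighbors, as in the container method of Kleitman and Winston \cite{KW}. For graph collision, sampling of this kind and a nested search are used by Gavinsky and Ito \cite{GI} and by Cornelissen et al.\ \cite{CGK}. Our procedure $Sparse$ is close to the degree reduction of \cite{CGK}. Those algorithms stop at the first collision. Ours must continue through many collisions, and the new ingredient is an accounting in which the collisions pay for the queries.

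In the second part, we prove the lower bound. We pack many sparse random products into one product by the construction of Ruzsa and Szemer\'edi \cite{RS}. Their graphs were applied to combinatorial Boolean matrix multiplication by Das, Kouck\'y and Saks \cite{DKS}. We then plant a witness. An adversary argument in the style of Ambainis \cite{Amb} shows that the preprocessing misses it, and the hybrid argument of Bennett et al.\ \cite{BBBV} shows that the subsequent search misses it too.

Our lower bound on queries is also a lower bound on time. Our upper bound shows that counting queries cannot give an essentially better one. It does not improve the running times in \cite{KL}.

\subsection{Organization}
Section 2 fixes the model and collects the facts we use. Section 3 gives two procedures for graph collision, and Section 4 derives the upper bound from them. Section 5 proves the lower bound. Section 6 treats sequences of requests and two graph problems. Section 7 deals with approximate witnesses. We close with some remarks.

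\section{Preliminaries}

We write $[r]$ for $\{1,\dots,r\}$. It is convenient to allow rectangular matrices, so $A$ is of size $n\times m$ and $B$ is of size $m\times n$, where $m\le n$. The number of witnesses for $C[i,j]$ is $W_C(i,j)$. The $h$-th greatest of them has \emph{rank} $h$.

The notation $\tO(\ )$ hides factors polylogarithmic in $n$. An event holds \emph{almost certainly} if it fails with probability at most $n^{-c}$, where the constant $c$ can be chosen as large as we wish. Our algorithms call polynomially many subroutines, so we may assume that all such events occur together.

The input is accessed through the oracle $|a\rangle|z\rangle\mapsto|a\rangle|z\oplus x_a\rangle$, where $a$ is a position in $A$ or $B$ and $x_a$ is the entry there. A call of the oracle is a \emph{query}. A pair $(i,j)$ whose maximum witness is asked for is a \emph{request}.

\begin{definition}
A $(P,T)$-\emph{algorithm} has two phases. The preprocessing makes at most $P$ queries and leaves an arbitrary quantum state. The second phase receives this state and a request $(i,j)$, makes at most $T$ queries, and gives an answer. The algorithm \emph{solves MW} if, for all $A,B,i,j$, with probability at least $2/3$ it returns the maximum witness of $C[i,j]$, or ``No'' if there is none. It \emph{decides the product} if, for all $A,B,i,j$, with probability at least $2/3$ it returns ``No'' exactly when $C[i,j]=0$.
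\end{definition}

Memory and computation between queries are not restricted. We use the following standard forms of Grover's search.

\begin{fact}[\cite{BBHT,BHMT}]\label{f:search}
Let $Y$ be a known set of at most $2n$ elements, $f$ of which are marked. Suppose that one query tells whether an element is marked.
\begin{enumerate}
\item For $g\ge1$, a procedure $Sample(Y,g)$ makes $\tO(g)$ queries and either fails or returns a uniformly random marked element. If $f>|Y|/g^2$, it almost certainly does not fail.
\item For $d\ge0$, a procedure $List(Y,d)$ almost certainly returns all marked elements if $f\le d$, reports that $f>d$ otherwise, and makes $\tO(\sqrt{|Y|(\min\{f,d\}+1)})$ queries. We write $List(Y)$ when $d=|Y|$.
\end{enumerate}
If marks are tested by a bounded-error subroutine, the second bound holds for the number of calls of this subroutine.
\end{fact}

\begin{fact}[D\"urr and H{\o}yer \cite{DH}]\label{f:min}
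The position of the minimum in a table of $s$ distinct values can be found with probability at least $1/2$ using $O(\sqrt s)$ queries to the table.
\end{fact}

\begin{fact}[Behrend \cite{Beh}]\label{f:beh}
For every $h\ge1$, there is a set $\Sigma\subseteq[h]$ of size at least $h\cdot2^{-O(\sqrt{\log 2h})}$ such that $s'+s''=2s$ with $s,s',s''\in\Sigma$ implies $s'=s''=s$.
\end{fact}

\section{Quantum search for collisions in a graph}

Let $G$ be a known graph on a set $V$ of $\nu=2n$ vertices. Some vertices are marked, and one query tells whether a vertex is marked. A \emph{collision} is an edge with both endpoints marked. For an integer $\Delta\ge1$, a \emph{$\Delta$-reduction} of $G$ is a pair $(F,R)$ of edge sets such that
\begin{enumerate}
\item[(i)] every edge of $F$ is a collision,
\item[(ii)] every collision belongs to $F\cup R$, and
\item[(iii)] $|R|\le(\Delta-1)\nu$.
\end{enumerate}
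So $F$ holds the collisions that were found, and $R$ holds the edges that remain undecided.

Throughout this section, $T$ is an integer with $2\le T\le\sqrt\nu$. Our aim is to compute a $\Delta$-reduction with $\tO(\beta)$ queries, where
\[
\beta=\frac{\nu}{\sqrt T}+|F|\,\frac{T^{3/2}}{\Delta}.
\]
Note that $\beta$ depends on the output. We shall repeatedly use the inequalities
\begin{equation}\label{e:am}
\sqrt{\nu z}\le\frac{\nu}{\sqrt T}+z\sqrt T\quad(z\ge0),\qquad\qquad T^{3/2}\le\frac{\nu}{\sqrt T}.
\end{equation}

\subsection{The case $\Delta\ge T$}

If a typical marked vertex has few marked neighbors, then inspecting its neighborhood eliminates many vertices cheaply. Otherwise, there are enough collisions to pay for listing all marked vertices.

\medskip\noindent
{\bf procedure} $Dense(G,T,\Delta)$\\
{\em Input:} a graph $G$ with an oracle for its marks, and $\Delta\ge T$.\\
{\em Output:} a $\Delta$-reduction of $G$.
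\begin{enumerate}
\item $U\leftarrow V$, $R\leftarrow\emptyset$, $d\leftarrow\Delta/T$.
\item While $G[U]$ has a vertex of degree less than $\Delta$, add its edges in $G[U]$ to $R$ and delete it from $U$. If $U$ becomes empty, return $(\emptyset,R)$.
\item Repeat the following trial $\lceil c\log_2n\rceil$ times.
\begin{enumerate}
\item $v\leftarrow Sample(U,\sqrt T)$. If the call fails, go to Step 4.
\item Choose a set $Y$ of $\Delta$ neighbors of $v$ in $U$ and run $List(Y,d)$. If $Y$ has at most $d$ marked vertices, delete its unmarked vertices from $U$ and go to Step 2.
\end{enumerate}
\item Run $List(U)$, let $F$ be the set of all collisions in $G[U]$, and return $(F,R)$.
\end{enumerate}

\begin{lemma}\label{l:dense}
Almost certainly, $Dense$ returns a $\Delta$-reduction after $\tO(\beta)$ queries.
\end{lemma}
\begin{proof}
When a vertex is deleted, either it is unmarked or all its edges in $G[U]$ are put into $R$. Hence, a collision outside $R$ keeps both its endpoints in $U$ and ends up in $F$. Each vertex contributes at most $\Delta-1$ edges to $R$. This proves (i)--(iii).

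Since $\Delta\ge T$, a trial costs $\tO(\sqrt T+\sqrt{\Delta(d+1)})=\tO(\Delta/\sqrt T)$ queries. Each jump back to Step 2 deletes at least $\Delta-d\ge\Delta/2$ vertices, and Step 3 is entered only if $\Delta<\nu$. Therefore, Step 3 is entered $O(\nu/\Delta)$ times and costs $\tO(\nu/\sqrt T)$ queries in total.

It remains to consider Step 4. Call a marked vertex of $U$ \emph{light} if it has at most $d$ marked neighbors in $U$. Suppose that on entering Step 3 there are more than $\nu/T$ marked vertices in $U$ and at least half of them are light. Then almost certainly no call of $Sample$ fails and one of them returns a light vertex, so the procedure jumps back to Step 2.

Consequently, if Step 4 is reached with $w$ marked vertices in $U$, then almost certainly either $w\le\nu/T$, or more than $w/2$ of them are not light. In the latter case, $|F|\ge wd/4$. In both cases,
\[
w\le\nu/T+4|F|\,T/\Delta .
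\]
Step 4 makes $\tO(\sqrt{\nu(w+1)})$ queries. By (\ref{e:am}), this is $\tO(\nu/\sqrt T+(w+1)\sqrt T)=\tO(\beta)$.
\qed
\end{proof}

\subsection{The case $\Delta<T$}

Now a neighborhood may be too small to pay for its own inspection. We delete neighborhoods without inspecting them and recover the lost collisions at the end. We need the following listing version of the nested search of \cite{GI}.

\begin{lemma}\label{l:few}
Let $H\subseteq U\subseteq V$, $1\le w\le\nu$ and $D\ge1$. Suppose that $H$ has at most $w$ marked vertices and that every vertex of $H$ has at most $2D$ neighbors in $U$. Then the marked vertices of $H$ that have a marked neighbor in $U$ can almost certainly be listed with $\tO(\sqrt{(\lambda+1)(\nu+wD)})$ queries, where $\lambda$ is their number.
\end{lemma}
\begin{proof}
Throw the vertices of $H$ independently and uniformly into $b=\lceil w\rceil$ buckets. By Chernoff bounds, almost certainly every bucket has $\tO(\nu/b)$ vertices and $O(\log n)$ marked ones. To \emph{inspect} a bucket, list its marked vertices and search the neighborhood of each of them for a marked vertex. This takes $\tO(\sqrt{\nu/b}+\sqrt D)$ queries.

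Let $\lambda'\le\min\{\lambda,b\}$ be the number of buckets containing a vertex that we want. By Fact \ref{f:search}, we can list these buckets using $\tO(\sqrt{b(\lambda'+1)})$ inspections. Another $\lambda'\le\sqrt{b\lambda'}$ inspections yield the vertices themselves. Multiplying the two bounds gives the lemma.
\qed
\end{proof}

\noindent
{\bf procedure} $Sparse(G,T,\Delta)$\\
{\em Input:} a graph $G$ with an oracle for its marks, and $\Delta<T$.\\
{\em Output:} a $\Delta$-reduction of $G$.
\begin{enumerate}
\item $U\leftarrow V$, $S\leftarrow\emptyset$.
\item {\bf for} $D=2^{\lceil\log_2\nu\rceil}\Delta,\dots,4\Delta,2\Delta,\Delta$ {\bf do} the following, where $H$ always denotes the current set of vertices of degree at least $D$ in $G[U]$.
\begin{enumerate}
\item If $D\ge\sqrt T$, then as long as $H\ne\emptyset$ and $Sample(H,D/\sqrt T)$ returns a vertex $v$, add $v$ to $S$ and delete $v$ and all its neighbors from $U$.
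\item $w\leftarrow\min\{\nu,\nu T/D^2\}$. If $w\ge1$, use Lemma \ref{l:few} to list the marked vertices of $H$ that have a marked neighbor in $U$, and add them to $S$.
\item Delete all vertices of $H$ from $U$ at once.
\end{enumerate}
\item Let $R$ be the edge set of $G[U]$.
\item $X\leftarrow S$, $Z\leftarrow S$. Repeat the following round until it finds no marked vertex: let $Y$ be the set of vertices outside $Z$ adjacent in $G$ to $X$, run $List(Y)$, add $Y$ to $Z$, and add the marked vertices of $Y$ to $X$.
\item Let $F$ be the edge set of $G[X]$, and return $(F,R)$.
\end{enumerate}

\begin{lemma}\label{l:sparse}
Almost certainly, $Sparse$ returns a $\Delta$-reduction after $\tO(\beta)$ queries.
\end{lemma}
\begin{proof}
After Step 2(c), all degrees in $G[U]$ are less than $D$. This gives (iii). It also shows that all degrees are less than $2D$ during the iteration for $D$. After Step 2(a), the set $H$ has at most $w$ marked vertices. Indeed, this is trivial if $D<\sqrt T$ or $H=\emptyset$, and otherwise it follows from the failure of $Sample$. Thus, Lemma \ref{l:few} is applicable if $w\ge1$, and $H$ has no marked vertex if $w<1$.

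All vertices of $S$ are marked. Consider the subgraph of $G$ induced by all marked vertices. Step 4 is a breadth-first search that computes the union $X$ of those components of this subgraph that meet $S$. This gives (i).

To prove (ii), take a collision outside $R$. Consider the first deletion that removes one of its endpoints, say $y$. If this happens in Step 2(a), then $y$ is the sampled vertex or a marked neighbor of it. If it happens in Step 2(c), then $y$ is a marked vertex of $H$ whose partner is still in $U$, so Step 2(b) has put $y$ into $S$. In both cases $y\in X$, and the collision belongs to $F$.

We now count the queries. A successful call in Step 2(a) costs $\tO(D/\sqrt T)$ and deletes more than $D$ vertices. Each of the $O(\log n)$ iterations has at most one failing call, and then $D<\nu$ since $H\neq\emptyset$. So Step 2(a) costs $\tO(\nu/\sqrt T)$ in total.

Every vertex listed in Step 2(b) is an endpoint of an edge of $F$, so $\lambda\le2|F|$. Also, $\nu+wD\le2\nu T/\Delta$, since $D\ge\Delta$ and $T>\Delta$. By Lemma \ref{l:few} and (\ref{e:am}), each execution of Step 2(b) costs
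\[
\tO\Big(\sqrt{\nu\,(|F|+1)\,T/\Delta}\Big)=\tO\Big(\nu/\sqrt T+(|F|+1)\,T^{3/2}/\Delta\Big)=\tO(\beta).
\]

Finally, let the rounds of Step 4 search the disjoint sets $Y_1,Y_2,\dots$ and find $f_1,f_2,\dots$ marked vertices. Put $f=\sum_u f_u$. There are at most $f+1$ rounds. Each vertex found is joined to an earlier vertex of $X$ by its own edge of $F$, so $f\le|F|$. By the Cauchy--Schwarz inequality and (\ref{e:am}),
\[
\sum_u\sqrt{|Y_u|(f_u+1)}\le\sqrt{\nu(2f+1)}\le\nu/\sqrt T+(2|F|+1)\sqrt T .
\]
This is $O(\beta)$ because $\sqrt T\le T^{3/2}/\Delta$.
\qed
\end{proof}

\section{The upper bound: short lists of candidates for all entries}

We scan the inner indices from the greatest to the smallest. A pair that receives a witness takes no further part in the scan, so it pays only once. One scan yields short lists for half of the pairs, and we repeat it for the rest.

\medskip\noindent
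{\bf Algorithm 1}\\
{\em Input:} oracles for $A$ and $B$, and an integer $T$ with $2\le T\le\sqrt n$.\\
{\em Output:} for all $i,j\in[n]$, a list $L(i,j)$ of at most $4T^2+1$ indices that contains the maximum witness of $C[i,j]$, if there is one.
\begin{enumerate}
\item $Q\leftarrow[n]\times[n]$.
\item {\bf while} $Q\ne\emptyset$ {\bf do}
\begin{enumerate}
\item $\Delta\leftarrow\lceil T^2|Q|/(nm)\rceil$. Let $G$ be the bipartite graph with $n$ row vertices, $n$ column vertices and edge set $Q$. Set $L(i,j)\leftarrow\emptyset$ for all $(i,j)\in Q$.
\item {\bf for} $k=m,m-1,\dots,1$ {\bf do}\\
Regard row $i$ as marked if $A[i,k]=1$ and column $j$ as marked if $B[k,j]=1$. Compute a $\Delta$-reduction $(F_k,R_k)$ of $G$ by $Dense$ or $Sparse$. Add $k$ to $L(i,j)$ for all $(i,j)\in F_k\cup R_k$. Delete the edges of $F_k$ from $G$.
\item Remove from $Q$ all pairs with $|L(i,j)|\le4T^2+1$.
\end{enumerate}
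\end{enumerate}

\begin{lemma}\label{l:alg}
Almost certainly, Algorithm 1 is correct and makes $\tO(nm/\sqrt T)$ queries.
\end{lemma}
\begin{proof}
Consider one iteration of the while loop and a pair $(i,j)\in Q$ with maximum witness $k$. The pair is a collision for no index greater than $k$. By (i), it is still an edge of $G$ when $k$ is processed. By (ii), $k$ is added to its list.

The sets $F_k$ are disjoint subsets of $Q$. Hence, a pair that stays in $Q$ belongs to more than $4T^2$ of the sets $R_k$. By (iii),
\[
\sum_k|R_k|\le2nm(\Delta-1)<2T^2|Q|,
\]
so fewer than half of the pairs stay. It follows that there are $O(\log n)$ iterations. By Lemmas \ref{l:dense} and \ref{l:sparse}, one iteration makes
\[
\tO\Big(\frac{nm}{\sqrt T}+\frac{T^{3/2}}{\Delta}\sum_k|F_k|\Big)=\tO\Big(\frac{nm}{\sqrt T}+\frac{T^{3/2}|Q|}{\Delta}\Big)
\]
queries. Since $|Q|/\Delta\le nm/T^2$, this is $\tO(nm/\sqrt T)$.
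\qed
\end{proof}

\begin{theorem}\label{t:upper}
For every integer $1\le T\le\sqrt n$, there is a $(P,T)$-algorithm with $P=\tO(nm/\sqrt T)$ that solves MW with success probability at least $5/6$. Its preprocessing runs in polynomial time and has a classical output, which can be reused for any number of requests.
\end{theorem}
\begin{proof}
Suppose that we have the lists of Algorithm 1 for a parameter $T'$. Given $(i,j)$, we proceed as in the procedure $MaxWit$ of \cite{KL}. We apply Fact \ref{f:min} three times to the table of the distinct values $2m-mA[i,k]B[k,j]-k$, where $k\in L(i,j)$. We return the greatest witness among the three indices found, or ``No'' if none of them is a witness. This is correct with probability at least $7/8$ and takes at most $c_0T'$ queries for a constant $c_0\ge1$.

If $T\ge2c_0$, we run Algorithm 1 with $T'=\lfloor T/c_0\rfloor$ and failure probability at most $1/24$, and we abort it if it exceeds its bound. If $T<2c_0$, the preprocessing simply reads both matrices.
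\qed
\end{proof}

\section{The lower bound: planting a witness}

\subsection{The hard distribution}

Fix an integer $t$ with $16\le t\le m/3$, and put
\[
h=\lfloor m/(3t)\rfloor,\qquad g=\lfloor n/m\rfloor,\qquad p=1/(4\sqrt t).
\]
Let $\Sigma\subseteq[h]$ be the set from Fact \ref{f:beh}. We form disjoint blocks of $t$ indices each. The rows of $A$ give blocks $(e,I)\in[g]\times[h]$. The inner indices give blocks $K\in[2h]$. The columns of $B$ give blocks $(e,J)\in[g]\times[3h]$. Some indices may be left over.

For $e\in[g]$, $I\in[h]$ and $s\in\Sigma$, the \emph{cell} $(e,I,s)$ consists of the row block $(e,I)$, the inner block $I+s$ and the column block $(e,I+2s)$. Any two of these blocks determine the cell. Hence, each cell has its own $t\times t$ submatrix of $A$ and its own $t\times t$ submatrix of $B$. We call the entries of these submatrices \emph{free} and set all other entries to $0$. The number of free entries in each of the two matrices is
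\begin{equation}\label{e:N}
N=gh|\Sigma|t^2\ge nm\cdot2^{-O(\sqrt{\log(m/t)})}.
\end{equation}

Let $x$ be the input whose free entries are independent and equal to $1$ with probability $p$. Independently of $x$, choose a cell uniformly, and then choose $i$, $k$, $j$ uniformly from its row, inner and column block. Let $a$ be the position $(i,k)$ of $A$ and let $b$ be the position $(k,j)$ of $B$. We write $x+a$ and $x-a$ for $x$ with the entry at $a$ set to $1$ and to $0$, respectively. The \emph{planted} input is $x'=x+a+b$.

\begin{lemma}\label{l:zero}
On $x'$ we have $C[i,j]=1$. On $x$ we have $C[i,j]=0$ with probability at least $15/16$.
\end{lemma}
\begin{proof}
On $x'$, the index $k$ is a witness. Next, let the chosen cell be $(e,I,s)$, and suppose that $C[i,j]$ has a witness in the inner block $K$ on $x$. Both corresponding entries are free, so $K-I$ and $I+2s-K$ belong to $\Sigma$. Their sum is $2s$, and hence $K=I+s$. So only $t$ indices can be witnesses, each with probability $p^2$, and $tp^2=1/16$.
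\qed
\end{proof}

\subsection{What the two phases can notice}

We defer all measurements and purify all random choices. Then the preprocessing on an input $y$ ends in a unit vector $\psi_y$, and the second phase is a unitary followed by a measurement. Let $\Pi_u$ be the projection onto the states whose query register holds the position $u$. If two inputs differ only at $u$, the difference of their oracles has norm at most $2$ and vanishes outside the range of $\Pi_u$.

\begin{lemma}\label{l:infl}
If the preprocessing makes at most $P$ queries, then
\[
\sum_{u}\E_x\|\psi_x-\psi_{x+u}\|^2\le5P/\sqrt p,
\]
where $u$ ranges over the free positions of both matrices.
\end{lemma}
\begin{proof}
Let $\varphi_y$ be the state on input $y$ at a given moment of the preprocessing, and put
\[
\Phi=\sum_u\E_x\|\varphi_{x-u}-\varphi_{x+u}\|^2 .
\]
Initially $\Phi=0$. Since $x$ equals $x-u$ or $x+u$, the final value of $\Phi$ is at least the sum in the lemma. Only queries change $\Phi$.

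A query changes the inner product $\langle\varphi_{x-u},\varphi_{x+u}\rangle$ by at most $2\|\Pi_u\varphi_{x-u}\|\,\|\Pi_u\varphi_{x+u}\|$. By the Cauchy--Schwarz inequality, it increases $\Phi$ by at most
\[
4\Big(\sum_u\E\|\Pi_u\varphi_{x-u}\|^2\Big)^{1/2}\Big(\sum_u\E\|\Pi_u\varphi_{x+u}\|^2\Big)^{1/2}.
\]
The input $x+u$ is distributed as $x$ conditioned on $x_u=1$. Therefore,
\[
\sum_u\E\|\Pi_u\varphi_{x+u}\|^2\le\frac1p\,\E\sum_u\|\Pi_u\varphi_x\|^2\le\frac1p .
\]
In the same way, the other sum is at most $1/(1-p)$. As $p\le1/16$, the increase is at most $4/\sqrt{p(1-p)}\le5/\sqrt p$.
\qed
\end{proof}

The next lemma does not assume that the algorithm is correct. All probabilities include the choice of $x$, $i$, $k$, $j$.

\begin{lemma}\label{l:plant}
For every $(P,T)$-algorithm given the request $(i,j)$,
\[
\Pr[\mbox{``No'' on }x]-\Pr[\mbox{``No'' on }x']\ \le\ 8\sqrt{\frac{P\,t^{1/4}}{N}}+\frac{2T}{\sqrt t}.
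\]
\end{lemma}
\begin{proof}
Put $\varepsilon^2=10Pt^{1/4}/N$. Each of $a$ and $b$ is uniform on $N$ free positions and independent of $x$. By Lemma \ref{l:infl},
\begin{equation}\label{e:eps}
\E\|\psi_x-\psi_{x+a}\|^2\le\varepsilon^2,\qquad\E\|\psi_x-\psi_{x+b}\|^2\le\varepsilon^2 .
\end{equation}

We need the second estimate with $x+a$ in place of $x$. Fix $b$. This determines the cell and $k$, while $a$ remains uniform on a set $\Gamma_b$ of $t$ free positions of $A$. The distribution of $x+a$ therefore has density
\[
\rho_b(y)=\frac1{pt}\sum_{u\in\Gamma_b}y_u
\]
with respect to the distribution of $x$. Since $pt=\sqrt t/4\ge1$, we have $\E\rho_b(x)^2=1+(1-p)/(pt)\le2$. By the Cauchy--Schwarz inequality and (\ref{e:eps}),
\[
\E\|\psi_{x+a}-\psi_{x+a+b}\|=\E\big[\rho_b(x)\,\|\psi_x-\psi_{x+b}\|\big]\le\sqrt2\,\varepsilon .
\]
The triangle inequality now yields
\begin{equation}\label{e:pre}
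\E\|\psi_x-\psi_{x'}\|\le(1+\sqrt2)\,\varepsilon\le8\sqrt{Pt^{1/4}/N}.
\end{equation}

Next, fix $x$, $i$ and $j$, so that $k$ is uniform on an inner block. Let $\mathcal V_y$ be the unitary of the second phase for the request $(i,j)$ and the oracle $y$. Let $\varphi_1,\dots,\varphi_T$ be the states just before the queries when $\mathcal V_x$ is applied to $\psi_x$. They do not depend on $k$. Replacing the oracles one at a time, we obtain
\[
\|\mathcal V_x\psi_x-\mathcal V_{x'}\psi_x\|\le2\sum_{\tau=1}^T\|(\Pi_a+\Pi_b)\varphi_\tau\| .
\]
The projections $\Pi_a+\Pi_b$ for the $t$ values of $k$ are mutually orthogonal. Hence, each norm on the right has average at most $1/\sqrt t$, and
\begin{equation}\label{e:post}
\E\|\mathcal V_x\psi_x-\mathcal V_{x'}\psi_x\|\le2T/\sqrt t .
\end{equation}
By (\ref{e:pre}) and (\ref{e:post}), the expected distance between the final states $\mathcal V_x\psi_x$ and $\mathcal V_{x'}\psi_{x'}$ is at most the bound in the lemma. The probabilities of a measurement outcome in two unit vectors differ by at most their distance.
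\qed
\end{proof}

\begin{theorem}\label{t:lower}
Let $T$ be an integer with $1\le T\le\sqrt m/28$. Every $(P,T)$-algorithm that decides the product, and in particular every one that solves MW, has
\[
P\ge\frac{nm}{\sqrt T}\cdot2^{-O(\sqrt{\log(m/T^2)})}.
\]
\end{theorem}
\begin{proof}
Take $t=256T^2$, so that $16\le t\le m/3$. By Lemma \ref{l:zero}, the algorithm says ``No'' with probability at least $\frac{15}{16}\cdot\frac23=\frac58$ on $x$ and at most $\frac13$ on $x'$. The difference exceeds $1/4$, whereas $2T/\sqrt t=1/8$. Lemma \ref{l:plant} gives $P\ge N/(2^{12}t^{1/4})=N/(2^{14}\sqrt T)$. It remains to use (\ref{e:N}).
\qed
\end{proof}

For $m=n$ and $T=\lfloor\sqrt n/28\rfloor$, the last factor in Theorem \ref{t:lower} is a constant. Together with Theorem \ref{t:upper}, this gives the following.

\begin{corollary}\label{c:main}
For $n\times n$ matrices and $1\le T\le\sqrt n/28$, the least $P$ for which a $(P,T)$-algorithm solves MW is $n^{2\pm o(1)}/\sqrt T$. It is $\Omega(n^{7/4})$ in this whole range.
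\end{corollary}

\subsection{When one of the phases is classical}

\begin{corollary}
Consider $(P,T)$-algorithms that solve MW for $n\times n$ matrices.
\begin{enumerate}
\item If the preprocessing is classical and $1\le T\le\sqrt n/28$, then $P=\Omega(n^2)$.
\item If the second phase makes only classical queries and $1\le T\le n/768$, then the least possible $P$ is $n^{2\pm o(1)}/T^{1/4}$.
\end{enumerate}
\end{corollary}
\begin{proof}
For the first claim, let $\psi_y$ be the superposition, over the random choices, of these choices together with the transcript on $y$. Then $\|\psi_x-\psi_{x+u}\|^2$ is at most twice the probability that $u$ is read on $x$. So (\ref{e:eps}) holds with $\varepsilon^2=2P/N$. The proof of Theorem \ref{t:lower} with $T=\lfloor\sqrt n/28\rfloor$ now gives $P=\Omega(N)=\Omega(n^2)$.

For the second claim, record each position queried in the second phase in a fresh register. The vectors $\mathcal V_x\psi_x$ and $\mathcal V_{x'}\psi_x$ agree on all records that avoid $a$ and $b$. The other records have the same total probability $\theta_k$ in both vectors, and $\sum_k\theta_k\le T$. Thus, the distance is at most $2\sqrt{\theta_k}$, and the bound in (\ref{e:post}) becomes $2\sqrt{T/t}$. Taking $t=256T$ gives the lower bound. For the upper bound, run Algorithm 1 with a parameter $\Theta(\sqrt T)$ and answer a request by checking its whole list. If $T$ is below a constant, read the input instead.
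\qed
\end{proof}

\section{Applications of the trade-off}

In this section and the next, the matrices are of size $n\times n$.

Suppose that $r$ requests arrive one at a time, and that each must be answered before the next is revealed. The algorithm keeps its quantum state between requests and may divide its queries among them adaptively. For every input and every sequence of requests, each answer must be correct with probability at least $2/3$. The cost is the worst-case total number of queries. The next theorem shows that running a separate quantum search for each request is optimal up to $n^{5/4}$ requests, and essentially no further.

\begin{theorem}\label{t:online}
The optimal cost of $r$ successive maximum witness requests is $\Theta(r\sqrt n)$ for $1\le r\le n^{5/4}$, and $n^{4/3\pm o(1)}r^{1/3}$ for $n^{5/4}\le r\le n^2$.
\end{theorem}
\begin{proof}
The first upper bound follows from Fact \ref{f:min}. The second follows from Theorem \ref{t:upper} with $T=\lfloor(n^2/r)^{2/3}\rfloor$.

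Now consider an algorithm of cost $\Lambda$, and assume $n\ge48$. We use the distribution of Section 5 with
\[
t=\min\{\lfloor n/3\rfloor,\ \lceil16(n^2/r)^{4/3}\rceil\}.
\]
We build a $(\Lambda,T)$-algorithm with $T=\lfloor24\Lambda/r\rfloor$. Its preprocessing picks $\tau\in[r]$ uniformly and runs the given algorithm on $\tau-1$ independent requests distributed as $(i,j)$. Its second phase submits the actual request. If this request needs more than $T$ queries, the second phase stops with an answer other than ``No''.

On $x$, all requests are independent, identically distributed and independent of the input. So the $\tau$-th request uses at most $\Lambda/r$ queries in expectation. By Markov's inequality, it is stopped with probability at most $1/24$. Hence, the answer is ``No'' with probability at least $\frac58-\frac1{24}=\frac7{12}$ on $x$. On $x'$, the answer is ``No'' only if the given algorithm errs, which has probability at most $\frac13$.

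The difference is at least $1/4$, so one of the two terms in Lemma \ref{l:plant} is at least $1/8$. That is,
\[
\Lambda=\Omega\big(\min\{N/t^{1/4},\ r\sqrt t\}\big).
\]
For $r\le n^{5/4}$, we have $t=\lfloor n/3\rfloor$ and $N=\Omega(n^2)$, so $\Lambda=\Omega(r\sqrt n)$. For larger $r$, we have $t=\Theta((n^2/r)^{4/3})$, and both terms are at least $n^{4/3-o(1)}r^{1/3}$.
\qed
\end{proof}

The trade-off also carries over to two of the graph problems considered in \cite{KL}.

\begin{corollary}
For $n$-vertex graphs and $1\le T\le\sqrt n/56$, the least number of preprocessing queries that allows for $T$ queries per request is $n^{2\pm o(1)}/\sqrt T$ for each of the following tasks.
\begin{enumerate}
\item Report a heaviest triangle through a requested edge, if there is one. The vertex weights are known and the oracle gives the adjacency matrix.
\item Report an LCA of a requested pair of vertices in a directed acyclic graph, if there is one. A topological order is known and the oracle gives the ancestor relation.
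\end{enumerate}
\end{corollary}
\begin{proof}
Number the vertices by increasing weight or in topological order, respectively. The greatest common neighbor of the endpoints of an edge completes a heaviest triangle. The greatest common ancestor of two vertices is an LCA \cite{CKL}. Both are maximum witnesses, so Theorem \ref{t:upper} applies.

For the lower bounds, take matrices of order $\lfloor n/3\rfloor$ and create a vertex for every row, inner index and column. Join $k$ to $i$ if $A[i,k]=1$, and $k$ to $j$ if $B[k,j]=1$. For the first task, also join all rows to all columns. For the second, direct the edges away from the inner indices; no directed path then has two edges. In both cases, the request $(i,j)$ has a solution exactly when $C[i,j]=1$, so Theorem \ref{t:lower} applies.
\qed
\end{proof}

\section{Approximate witnesses}

The relaxed problems of \cite{KL} ask for a witness of rank at most $\ell$, or of rank $O(\lceil W_C(i,j)/k\rceil)$, for each non-zero entry. An algorithm for either problem decides the product. By Theorem \ref{t:lower}, its trade-off is therefore the same as that of exact MW up to a factor $n^{o(1)}$, whatever $\ell$ and $k$ are.

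A saving is possible if entries with few witnesses are exempted. The \emph{$\ell$-gap problem} asks for ``No'' if $W_C(i,j)=0$ and for a witness of rank at most $\ell$ if $W_C(i,j)\ge\ell$. Any answer is accepted for the other entries.

\begin{theorem}
Let $\ell\in[n]$ and $1\le T\le\sqrt{\lfloor n/\ell\rfloor}/28$. The least $P$ for which a $(P,T)$-algorithm solves the $\ell$-gap problem with probability at least $2/3$ is $n^{2\pm o(1)}/(\ell\sqrt T)$.
\end{theorem}
\begin{proof}
Keep a uniformly random set of $m=\min\{n,\lceil5n/\ell\rceil\}$ inner indices and apply Theorem \ref{t:upper} to the resulting submatrices. If $W_C(i,j)\ge\ell$, one of the $\ell$ greatest witnesses is kept with probability at least $1-e^{-5}$. In that case, the greatest kept witness has rank at most $\ell$. The success probability is at least $5/6-e^{-5}>2/3$.

Conversely, take matrices with inner dimension $m=\lfloor n/\ell\rfloor$, repeat each inner index $\ell$ times, and pad with zeros. A query to the new matrices needs at most one query to the old ones. Every non-zero entry of the product now has at least $\ell$ witnesses. So an algorithm for the $\ell$-gap problem decides the original product, and Theorem \ref{t:lower} applies.
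\qed
\end{proof}

\section{Final remarks}

Our bounds differ by a polylogarithmic factor when $T=\Theta(\sqrt n)$. For smaller $T$, the additional loss comes only from the density of Behrend's sets.

In Theorem \ref{t:online}, the lower bound uses the fact that requests are hidden until their turn. We have not determined the query complexity of $r$ entries that are specified in advance.

Finally, our lower bounds are at most quadratic, as any bound on queries must be. They leave open how far the superquadratic running times in \cite{KL} can be reduced. It would also be interesting to know whether lists of candidates like those of Algorithm 1 can be represented implicitly and built in subquadratic quantum time.

\end{document}
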